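# Renegotiation-Proof Contract Design with Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal hires an agent whose effort is hidden and whose capability neither of them knows. Wang, Liang and Sun showed that a principal with full commitment can hold her regret over $T$ periods to order $\ln T$. Their contracts, however, sometimes dismiss an agent who is almost certainly capable. We ask what the principal can achieve when contracts can be rewritten by mutual consent. We show that a contract is renegotiation-proof exactly when it induces first-best learning, and that the least regret of such a contract is linear in $T$. For almost all parameters we identify the constant. The agent, whose share of the surplus vanishes under commitment, keeps an explicit fraction $\theta\in(0,1)$ that does not depend on the prior. A contract with one deadline and one commission for each arrival attains this constant. Under an explicit condition, it is exactly optimal for every horizon. Finally, if renegotiation costs $K$, the least regret is $\Theta(\ln T+T/(1+K))$, uniformly in $K$.

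**Key words:** dynamic contracts, learning, moral hazard, renegotiation, regret

## 1. Introduction

Consider a firm that hires a sales representative for an untested market. The firm cannot observe effort, and both sides learn from sales whether the market is worth serving. Wang, Liang and Sun (n.d.), henceforth WLS, study this problem with two possible arrival rates. They prove that the optimal regret is of order $\ln T$, so the firm eventually keeps almost the entire surplus.

Their contracts rely on a severe threat. After its exploration phase, their explore-then-commit contract dismisses agents whose posterior probability of being capable is $1-O(1/T)$ (see Example 1). At such a moment both parties would gain from a new agreement, and a court has no reason to stop them. An agent who expects to be rehired may then shirk to make the market look weak and obtain better terms. It is therefore natural to ask how much of the logarithmic guarantee survives renegotiation.

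We give three results. First, the optimal renegotiation-proof regret is linear, and we find its constant for almost all parameters. The agent's limiting share of the surplus is given by the closed form (16). For the parameters that WLS use in their regret simulations, this share is about 66%, compared with zero under commitment.

Second, we construct a contract that attains this constant. It sets a deadline and a commission for the $k$-th arrival, and the commission does not depend on when that arrival occurs. Computing it takes $O(T^2)$ operations, whereas the dynamic program in WLS has a state whose dimension grows with $T$. On an explicit parameter region, which includes the simulation instance, the contract is exactly optimal among renegotiation-proof contracts for every $T$.

Third, we measure how much commitment is needed. If rewriting the contract costs $K$, the optimal regret has order $\ln T+T/(1+K)$. Logarithmic regret is thus possible if and only if $K=\Omega(T/\ln T)$. All our lower bounds cover history-dependent contracts, including those under which the agent sometimes does not work.

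### 1.1. Literature Review

The model, the benchmark, and the logarithmic bounds under commitment are due to WLS. Our notion of renegotiation-proofness adapts the sequential efficiency of Fudenberg et al. (1990).

It is well known that a shirking agent becomes more optimistic than the principal and earns a rent from this disagreement. Bergemann and Hege (1998) and Halac et al. (2016) study this effect with long-term contracts. Bergemann and Hege (2005) and Hörner and Samuelson (2013) study it without commitment, and are the closest precedents for our question. In these models the first success ends the project. Li (2026) adds a private finding that may precede success. Without discounting, the benchmark bonus for a single success in his model is constant over time, a feature our commissions share. Bhaskar and Mailath (2019) allow repeated output and show that inducing effort with short-term contracts becomes more costly as the horizon grows. Our setting combines repeated inconclusive successes, limited liability, and endogenous dismissal. We know of no earlier determination of renegotiation-proof profit or regret in it.

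Tracking the sensitivity of the agent's utility to his belief is an idea from Prat and Jovanovic (2014), DeMarzo and Sannikov (2017), and He et al. (2017). Lemma 3 is a two-type, discrete-time version of it. The first-best problem is a one-armed bandit, whose stopping structure goes back to Bradt et al. (1956). We also use a theorem of Choquet and Deny (1960), and the device of mixing in a small linear contract to repair approximate incentives (Dütting et al. 2021).

Section 2 presents the model. Section 3 proves the regret lower bound, and Section 4 constructs a matching contract. Section 5 treats costly renegotiation, and Section 6 concludes. Proofs are in the Electronic Companion. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on the model parameters but never on $T$ or $K$.

## 2. Model

### 2.1. Basic Settings

In each period $t=1,\dots,T$, the agent privately chooses whether to work at cost $b$. Work produces an arrival with probability $\overline\lambda$ if he is capable and $\underline\lambda$ otherwise. There is no arrival without work, and each arrival is worth $R$ to the principal. Both parties are risk neutral, do not discount, and assign prior probability $P_0\in(0,1)$ to the capable type. We assume

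$$0<\underline\lambda<\overline\lambda<1,\qquad R\underline\lambda<b<R\overline\lambda, \tag{1}$$

and write

$$\sigma:=R\overline\lambda-b,\quad \delta:=b-R\underline\lambda,\quad \Delta:=\overline\lambda-\underline\lambda,\quad \beta:=b/\overline\lambda,\quad \bar\beta:=b/\underline\lambda. \tag{2}$$

Expectations given the capable and incapable types are $\overline{\mathbb E}$ and $\underline{\mathbb E}$, and likewise for probabilities.

At belief $p$, work produces an arrival with probability $\lambda(p):=\underline\lambda+p\Delta$. The belief then moves to $p^+$ after an arrival and to $p^-$ after a failure. The odds $\ell=p/(1-p)$ are multiplied by $e^u$ or $e^{-d}$, respectively, where

$$u:=\ln\frac{\overline\lambda}{\underline\lambda},\quad d:=\ln\frac{1-\underline\lambda}{1-\overline\lambda},\quad \lambda^*:=\frac{d}{u+d},\quad I:=(u+d)(\lambda^*-\underline\lambda). \tag{3}$$

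Both $I$ and $(u+d)(\overline\lambda-\lambda^*)$ are Kullback–Leibler divergences, so $\underline\lambda<\lambda^*<\overline\lambda$. Let $N_t$ count arrivals through period $t$, and let $P_t(n)$ be the belief after $t$ working periods with $n$ arrivals.

A *contract* $\Gamma$ consists of payments $\pi_0,\dots,\pi_T\ge0$ and a recommended effort process that is a best response to them. As in WLS, payments and effort are deterministic functions of the arrival history observed so far. Termination is represented by ending all payments, after which the agent does not work. Let $U(\Gamma)$ and $W(\Gamma)$ be the utilities of the principal and the agent, and let $V:=U+W$. If $M$ is the number of periods worked, the regret of WLS is

$$\mathrm{Reg}(\Gamma;T):=P_0\sigma T-U(\Gamma)=P_0\sigma\overline{\mathbb E}[T-M]+(1-P_0)\delta\,\underline{\mathbb E}[M]+W(\Gamma). \tag{4}$$

### 2.2. Renegotiation

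A history $h\in\{0,1\}^t$ is *reachable* if it has positive probability. This includes the empty history and histories after termination. For $t<T$, it is *active* if work is recommended in period $t+1$, and *idle* otherwise. At a reachable history the parties share a belief $p=p(h)$, and $s=T-t$ periods remain. The remainder of $\Gamma$ is a contract for the problem $(s,p)$, with utilities $U(h)$, $W(h)$ and $V(h)$. Since the agent can stop working, $W(h)\ge0$.

**Definition 1.** A contract is *$K$-renegotiation-proof* if there is no reachable history $h$ and no contract $\Gamma'$ for the corresponding problem $(s,p)$ such that

$$W(\Gamma')\ge W(h)\quad\text{and}\quad U(\Gamma')>U(h)+K. \tag{5}$$

When $K=0$, we call it *renegotiation-proof*. Let $\mathrm{Reg}_K(T)$ be the infimum of regret over $K$-renegotiation-proof contracts.

Let $S(s,p)$ be the largest surplus that any effort process can generate. A sufficient condition for Definition 1 is

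$$V(h)\ge S(s,p)-K\quad\text{at every reachable }h. \tag{6}$$

Adding the lump sum $W(h)$ to an arbitrary $\Gamma'$ gives the necessary condition

$$V(h)\ge U(\Gamma')-K\quad\text{for every contract $\Gamma'$ for }(s,p). \tag{7}$$

The contracts of Sections 4 and 5.2 satisfy (6). Our results therefore also hold if the agent can propose the new contract or share its cost.

**Example 1.** The explore-then-commit contract of WLS terminates once the belief falls below a threshold $P_a$. Their Lemma 8 gives $b/\lambda(P_a)-\beta=O(1/T)$, so $1-P_a=O(1/T)$. One failure changes the odds by only a constant factor. An agent dismissed after the exploration phase is therefore capable with probability $1-O(1/T)$. □

### 2.3. Efficient Learning

Idle periods generate neither surplus nor information. Hence, with $\tau\le s$ ranging over stopping times under uninterrupted work,

$$S(s,p)=p\sigma s-(1-p)\Lambda(s,\ell),\qquad \Lambda(s,\ell):=\min_\tau\big\{\sigma\ell\,\overline{\mathbb E}[s-\tau]+\delta\,\underline{\mathbb E}[\tau]\big\}. \tag{8}$$

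Equivalently, $S(0,p)=0$ and $S=\max\{0,A\}$, where

$$A(s,p):=R\lambda(p)-b+\lambda(p)S(s-1,p^+)+(1-\lambda(p))S(s-1,p^-). \tag{9}$$

Let $\tau^*$ be the first time at which $S$ vanishes. This is an optimal stopping time. We call a contract *efficient* if $V(\Gamma)=S(T,P_0)$.

**Lemma 1.** *The function $S$ is nondecreasing in both arguments. If $S(s,p)>0$, then $S(s,p)>S(s-1,p)$. If in addition $s\ge2$, then $S(s-1,p^+)>0$.*

For $\gamma\in(0,1]$, the *linear contract* $\Gamma_\gamma$ pays $\beta+\gamma(R-\beta)$ per arrival. The agent works until the first time $\tau_\gamma$ at which his optimal continuation value is zero. In particular, $\Gamma_1$ pays $R$ per arrival and is efficient, with $\tau_1=\tau^*$.

**Lemma 2.** *Let $B:=2b(1+d)/I$. In any problem $(s,p)$ with $s\ge1$:*

*(a) $\Lambda(s,\ell)\le\sigma\ell+\delta(\ln s+d)/I$.*

*(b) $\tau_\gamma\le\tau^*$, and $\sigma\ell_{\tau_\gamma}(s-\tau_\gamma)\le B/\gamma$ on every path.*

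*(c) $\sigma\ell\,\overline{\mathbb E}[s-\tau_\gamma]\le B/\gamma$ and $U(\Gamma_\gamma)\ge(1-\gamma)(p\sigma s-B/\gamma)$.*

Limited liability prevents the agent from paying for a better contract, so an inefficiency need not obviously be renegotiated away. In this model it always is.

**Proposition 1.** *A contract is renegotiation-proof if and only if it is efficient.*

## 3. Regret Lower Bound

By Proposition 1 and (4), a renegotiation-proof contract has regret $(1-P_0)\Lambda(T,\ell_0)+W(\Gamma)$, where $\ell_0$ denotes the prior odds. The first term is $O(\ln T)$, so we study the rent $W(\Gamma)$.

Let $\overline W(h)$ and $\underline W(h)$ be the agent's continuation utilities under the recommended effort, conditional on each type. Set $D(h):=\overline W(h)-\underline W(h)$. At an active history, let $G(h)$ be the agent's loss from shirking once and then following the recommendations. Write $h1$ and $h0$ for the two successors of $h$, and $\pi(h1)$ and $\pi(h0)$ for the payments made on reaching them. Define

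$$q(p):=\overline\lambda\,\underline\lambda/\lambda(p)\in[\underline\lambda,\overline\lambda]. \tag{10}$$

**Lemma 3.** *For arbitrary real payments and any effort process, at an active reachable history with belief $p$ and $q=q(p)$,*

$$D(h)=q\big(\bar\beta-\beta+D(h1)\big)+(1-q)D(h0)+\Delta G(h)/\lambda(p), \tag{11}$$

$$W(h)=W(h0)+(p-p^-)D(h0)+\pi(h0)+G(h). \tag{12}$$

*At an idle reachable history, $D(h)=D(h0)$.*

Let $\mathbb Q$ be the law under which an arrival occurs with probability $q(p(h))$ at active histories and never at idle ones. Beliefs are still computed by the original updating rule. A best response has $G\ge0$, so every contract satisfies

$$D(h)\ge(\bar\beta-\beta)\,\mathbb E^{\mathbb Q}[N_T-N_t\mid h]\ge0. \tag{13}$$

For the rule $\tau^*$ in problem $(s,p)$, define

$$D^*(s,p):=(\bar\beta-\beta)\,\mathbb E^{\mathbb Q}[N_{\tau^*}], \tag{14}$$

$$w^*(s,p):=\sum_{i\ge1}\big(p^{(i-1)}-p^{(i)}\big)D^*(s-i,p^{(i)}). \tag{15}$$

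Here $p^{(i)}$ is the belief after $i$ failures starting from $p$, and $D^*(s,\cdot):=0$ for $s\le0$.

**Proposition 2.** *Suppose a contract is active at every reachable history with $S(s,p)>0$. Then $D(h)\ge D^*(s,p)$ and $W(h)\ge w^*(s,p)$ at every reachable history. This applies to every efficient contract.*

For contracts under which the agent works until termination, as in the designs of WLS, the hypothesis says only that a dismissed agent is not worth rehiring.

To see why the rent is large, note that $\mathbb Q$ reverses the roles of the types. Arrivals occur at the capable rate when the belief is near zero, and at the incapable rate when it is near one. The belief is thus pulled toward the middle and rarely becomes low enough to justify dismissal. The next lemma determines how rarely. Let $\Phi(s,\ell):=\overline{\mathbb E}[s-\tau^*]$.

**Lemma 4.** *If $u/d$ is irrational, then $\sigma\ell\,\Phi(s,\ell)\to\delta/I$ as $s\to\infty$, uniformly for $\ell$ in compact subsets of $(0,\infty)$.*

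Irrationality of $u/d$ is the usual non-lattice condition. It excludes a null set of arrival rates. Define

$$\theta:=\frac{d\,(\bar\beta-\beta)}{(u+d)\,\overline\lambda\,(R-\beta)+(e^d-1)(\bar\beta-R)}. \tag{16}$$

**Proposition 3.** *If $u/d$ is irrational, then $D^*(s,p)/s\to\theta\sigma$ as $s\to\infty$, uniformly for $p$ in compact subsets of $(0,1)$.*

**Theorem 1.** *Every renegotiation-proof contract satisfies*

$$\mathrm{Reg}(\Gamma;T)\ge(1-P_0)\Lambda(T,\ell_0)+w^*(T,P_0).$$

*If $u/d$ is irrational, the right-hand side equals $\theta P_0\sigma T+o(T)$.*

The reciprocal $1/\theta$ is a weighted average of $\overline\lambda/\lambda^*$ and $(e^d-1)/d$, with weights proportional to $R-\beta$ and $\bar\beta-R$. Both numbers exceed one, so $0<\theta<1$. Both tend to one when the two arrival rates approach a common value in $(0,1)$. Thus, when the types are hard to distinguish, the agent keeps nearly all the surplus.

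## 4. Contract Design

### 4.1. The Deadline-and-Commission Contract

If $S(T,P_0)=0$, paying nothing is optimal, so assume $S(T,P_0)>0$. The states in which $\tau^*$ continues are

$$\mathcal A:=\{(t,n):0\le n\le t<T,\ S(T-t,P_t(n))>0\}.$$

By Lemma 1, there are deadlines $t_1\le\dots\le t_T$, with $k\le t_k\le T$, such that $(t,k-1)\in\mathcal A$ exactly when $k-1\le t<t_k$. The rule $\tau^*$ dismisses the agent if his $k$-th arrival has not occurred by period $t_k$.

We choose the commission $c_k$ so that an agent on his last attempt at the $k$-th arrival breaks even. Set $w(t,n):=0$ outside $\mathcal A$. For $(t,n)\in\mathcal A$, with $p=P_t(n)$, set

$$w(t,n):=\lambda(p)\big(c_{n+1}+w(t+1,n+1)\big)+(1-\lambda(p))\,w(t+1,n)-b, \tag{17}$$

where

$$c_k:=\frac{b}{\lambda(P_{t_k-1}(k-1))}-w(t_k,k). \tag{18}$$

A commission may be negative. Let $\Pi_k:=c_1+\dots+c_k$, with $\Pi_0=0$, and let $F:=\max_{0\le k\le T}(-\Pi_k)$ be the fixed payment that ensures limited liability.

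> **Algorithm 1: Deadline-and-commission contract $\Gamma^*$**
>
> 1. Compute $S$ from (9) and read off the deadlines.
> 2. For $k=T,\dots,1$, compute $c_k$ from (18) and then $w(\cdot,k-1)$ from (17).
> 3. Recommend work until $(t,N_t)$ first leaves $\mathcal A$.
> 4. At that time, pay $F+\Pi_{N_t}$ and terminate.

**Proposition 4.** *For all states, $w(t,n)=w^*(T-t,P_t(n))$. Working until termination is a best response, $\Gamma^*$ is renegotiation-proof, and $W(\Gamma^*)=w^*(T,P_0)+F$.*

### 4.2. Optimality

**Theorem 2.** *(a) The regret of $\Gamma^*$ exceeds the lower bound of Theorem 1 by exactly $F$.*

*(b) Suppose that*

$$(\bar\beta-R)\left(e^d+\frac{(e^d-1)\underline\lambda}{\lambda^*-\underline\lambda}\right)\le\frac{b(\sigma+e^d\delta)}{\sigma\underline\lambda+e^d\delta\overline\lambda}. \tag{19}$$

*Then, for every $T$ and $P_0$, all commissions are nonnegative and $\Gamma^*$ is an optimal renegotiation-proof contract.*

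*(c) Suppose that $u/d$ is irrational, with or without (19). Then, uniformly in $0\le k\le T$,*

$$\Pi_k=\beta k+\theta\sigma\min\{k/\lambda^*,\,T\}+o(T). \tag{20}$$

*Consequently $F=o(T)$ and*

$$\mathrm{Reg}_0(T)=\theta P_0\sigma T+o(T).$$

By (20), the schedule has two tiers in the limit. The first $\lambda^*T$ arrivals earn $\beta+\theta\sigma/\lambda^*$ each on average, and later arrivals earn $\beta$.

The regret simulations of WLS use $b=1$, $R=3$, $\overline\lambda=0.8$ and $\underline\lambda=0.3$. Here $u/d=\ln(8/3)/\ln(7/2)$ is irrational by unique factorization. The two sides of (19) are approximately $2.12$ and $2.5$, and $\theta\approx0.659$.

## 5. Costly Renegotiation

Legal expenses or reputational concerns can make a contract costly to reopen. The next result covers the whole range from free renegotiation to full commitment. It needs no assumption on $u/d$.

**Theorem 3.** *There are constants $c,C,T_0>0$ such that, for all $T\ge T_0$ and all $K\ge0$,*

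$$c\left(\ln T+\frac{T}{1+K}\right)\le\mathrm{Reg}_K(T)\le C\left(\ln T+\frac{T}{1+K}\right).$$

### 5.1. Regret Lower Bound with Costly Renegotiation

When $K>0$, the principal may reduce rent by dismissing early or by inserting pauses. We bound both devices at once. Let $T':=\lfloor T/2\rfloor$. For a reachable history $h$ of length $t\le T'$, let $\Psi(h)$ be the expected number of idle periods among $t+1,\dots,T'$, given $h$ and the capable type.

**Lemma 5.** *There is a constant $C_1$ such that, for all sufficiently large $T$ and all $K$, every $K$-renegotiation-proof contract satisfies $p(h)\Psi(h)\le C_1(1+K)$ at every such history.*

This bound weakens in proportion to $1/p$ at low beliefs. However, the arrival probability under $\mathbb Q$ differs from $\overline\lambda$ by only $O(p)$. The two factors cancel, so under $\mathbb Q$ each working period accounts for $O(1+K)$ idle ones. Inequality (13) then yields the term $T/(1+K)$.

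### 5.2. Contract Design with Costly Renegotiation

If $K\le2B$, use $\Gamma_1$. Otherwise let $K':=\min\{K,T\}$ and $\gamma:=2B/K'$, which is below one for large $T$. If $K'\le\sqrt T$, set $n=0$. If $K'>\sqrt T$, choose $n=O(\ln T)$ such that $\overline{\mathbb P}(\ell_n<T)\le1/T$ under full effort. This is possible by Hoeffding's inequality.

For the first $n$ periods the contract pays $\bar\beta$ per arrival and recommends work, as in the exploration phase of WLS. It then switches to $\Gamma_\gamma$. The principal never dismisses the agent, who decides for himself when to leave. Section EC.4 shows that this contract attains the upper bound in Theorem 3.

## 6. Conclusion

Logarithmic regret in contracting with learning requires a strong commitment to forgo mutually profitable agreements. Without that commitment, learning is efficient, but the agent keeps a fixed share of the surplus. We have identified this share, a contract that attains it, and the optimal regret rate for every renegotiation cost.

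Several questions remain. When $u/d$ is rational, we show that the regret is linear but do not determine a constant. When $F>0$, we do not identify the exact finite-horizon optimum. Like WLS, we consider pure effort strategies. Randomized effort would create private information at the renegotiation stage, as in Fudenberg and Tirole (1990). Finally, Definition 1 allows any contract as a replacement. Requiring the replacement to be renegotiation-proof itself, in a recursive sense, might sustain some pauses.

## References

Bergemann D, Hege U (1998) Venture capital financing, moral hazard, and learning. *Journal of Banking & Finance* 22:703–735.

Bergemann D, Hege U (2005) The financing of innovation: Learning and stopping. *RAND Journal of Economics* 36(4):719–752.

Bhaskar V, Mailath GJ (2019) The curse of long horizons. *Journal of Mathematical Economics* 82:74–89.

Bradt RN, Johnson SM, Karlin S (1956) On sequential designs for maximizing the sum of $n$ observations. *Annals of Mathematical Statistics* 27(4):1060–1074.

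Choquet G, Deny J (1960) Sur l'équation de convolution $\mu=\mu*\sigma$. *Comptes Rendus de l'Académie des Sciences* 250:799–801.

DeMarzo PM, Sannikov Y (2017) Learning, termination, and payout policy in dynamic incentive contracts. *Review of Economic Studies* 84(1):182–236.

Dütting P, Roughgarden T, Talgam-Cohen I (2021) The complexity of contracts. *SIAM Journal on Computing* 50(1):211–254.

Fudenberg D, Holmström B, Milgrom P (1990) Short-term contracts and long-term agency relationships. *Journal of Economic Theory* 51(1):1–31.

Fudenberg D, Tirole J (1990) Moral hazard and renegotiation in agency contracts. *Econometrica* 58(6):1279–1319.

Halac M, Kartik N, Liu Q (2016) Optimal contracts for experimentation. *Review of Economic Studies* 83(3):1040–1091.

He Z, Wei B, Yu J, Gao F (2017) Optimal long-term contracting with learning. *Review of Financial Studies* 30(6):2006–2065.

Hörner J, Samuelson L (2013) Incentives for experimenting agents. *RAND Journal of Economics* 44(4):632–663.

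Li H (2026) Contracting for experimentation with private findings. arXiv:2611.01037.

Prat J, Jovanovic B (2014) Dynamic contracts when the agent's quality is unknown. *Theoretical Economics* 9:865–914.

Wang S, Liang Y, Sun P (n.d.) Dynamic contract design with learning. Working paper, Tsinghua University and Duke University.

# Electronic Companion

## EC.1. Proofs of statements in Section 2

We use two elementary facts.

*Change of measure.* Under uninterrupted work from odds $\ell$, let $\rho$ be a bounded stopping time and let $Y$ be determined by time $\rho$. Since $\ell_\rho/\ell$ is the likelihood ratio,

$$\ell\,\overline{\mathbb E}[Y]=\underline{\mathbb E}[\ell_\rho Y]. \tag{EC.1}$$

*Compression.* Under any contract, the outcomes $y_1,\dots,y_M$ of the working periods determine the full history and the total payment. Moreover, $M$ is a stopping time for this sequence. The *compressed contract* recommends work in periods $1,\dots,M$ and pays the same function of their outcomes. Both utilities are unchanged. The recommendation remains a best response: work after period $M$ earns nothing, and any other deviation can be copied in the original contract by staying idle in the prescribed idle periods.

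### EC.1.1. Proof of Lemma 1

Monotonicity follows from $S(s,p)=\max_{\tau\le s}\{p\sigma\overline{\mathbb E}[\tau]-(1-p)\delta\underline{\mathbb E}[\tau]\}$.

Suppose $s\ge2$, $S(s,p)>0$ and $S(s-1,p^+)=0$. Then $S(s-1,p^-)=0$, so (9) gives $R\lambda(p)>b$. Hence $S(s-1,p^+)\ge R\lambda(p^+)-b>0$, a contradiction. This proves the last claim. Iterating it gives the following fact:

(∗) If $S(s,p)>0$, every optimal stopping rule works in all $s$ periods along the all-arrival path, and the final belief $p'$ on that path satisfies $R\lambda(p')>b$.

The strict inequality is trivial if $S(s-1,p)=0$. Otherwise apply (∗) to $(s-1,p)$. One more working period at the end of the all-arrival path strictly increases the surplus. □

### EC.1.2. Proof of Lemma 2

For $z\ge0$, let $\rho_z$ be the first time the odds are at most $\ell e^{-z}$. By (EC.1), $\overline{\mathbb P}(\rho_z<\infty)\le e^{-z}$. For the incapable type, the log-odds have drift $-I$ and overshoot the boundary by at most $d$. Wald's identity gives $\underline{\mathbb E}[\rho_z]\le(z+d)/I$. Using $\rho_{\ln s}\wedge s$ in (8) proves (a).

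Under $\Gamma_\gamma$, a working agent gains $\gamma\sigma$ per period if capable, and loses between $\delta$ and $b$ if incapable. His optimal value is therefore at most $S$ in every state, so $\tau_\gamma\le\tau^*$. In any state $(s',p')$ with odds $\ell'$, the rule $\rho_1\wedge s'$ earns him at least

$$(1-p')\big[\gamma\sigma\ell's'(1-1/e)-b(1+d)/I\big].$$

This is positive if $\gamma\sigma\ell's'>B$, which proves (b).

Combining (b) with (EC.1) gives the first inequality in (c). The principal earns $(1-\gamma)\sigma$ per working period from a capable agent, and a nonnegative amount from an incapable one. Since $p\le\ell$, the second inequality follows. □

### EC.1.3. Proof of Proposition 1

An efficient contract is efficient after every reachable history, so it satisfies (6) with $K=0$.

Conversely, take an inefficient contract and a longest reachable history $h$ with $V(h)<S(s,p)$.

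If $h$ is active, then $V(h)=A(s,p)<S(s,p)$, so $V(h)<0$. The contract that pays nothing violates (7).

If $h$ is idle, then $V(h)=S(s-1,p)<S(s,p)$. Suppose first that $V(h)=0$. For $\gamma<1$ close to one, the agent's value under $\Gamma_\gamma$ is positive, so he works. Then $U(\Gamma_\gamma)>0$, which violates (7).

Suppose finally that $h$ is idle and $V(h)>0$. Compress the continuation contract. Its stopping rule is optimal for $(s-1,p)$, so (∗) applies. After $s-1$ consecutive arrivals, offer $b/\lambda(p')$ for one more arrival and recommend work. An agent at that history must have worked in every period, so his belief is $p'$ and the offer is worth zero to him. His incentives and utility are unchanged. The principal strictly gains because $R\lambda(p')>b$, so (5) holds. □

## EC.2. Proofs of statements in Section 3

### EC.2.1. Proof of Lemma 3

The idle case is immediate. At an active history, let $\overline Z:=\pi(h1)+\overline W(h1)-\pi(h0)-\overline W(h0)$, and define $\underline Z$ similarly. Then

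$$\overline W(h)=\pi(h0)+\overline W(h0)+\overline\lambda\,\overline Z-b,\qquad \underline W(h)=\pi(h0)+\underline W(h0)+\underline\lambda\,\underline Z-b.$$

Shirking leaves the agent's own belief at $p$. Shirking once therefore yields

$$\pi(h0)+p\overline W(h0)+(1-p)\underline W(h0)=\pi(h0)+W(h0)+(p-p^-)D(h0).$$

This proves (12) and shows that $G=p\overline\lambda\,\overline Z+(1-p)\underline\lambda\,\underline Z-b$.

Put $J:=\overline Z-\underline Z=D(h1)-D(h0)$. Then $\lambda(p)\underline Z=b+G-p\overline\lambda J$, and so

$$D(h)-D(h0)=\overline\lambda J+\Delta\underline Z=qJ+\Delta(b+G)/\lambda(p).$$

Since $\Delta b/\lambda(p)=q(\bar\beta-\beta)$, this is (11). □

### EC.2.2. Proof of Proposition 2

We use induction on $s$. If $S(s,p)=0$, then $D^*(s,p)=0$, and $w^*(s,p)=0$ by monotonicity of $S$. The claims follow from (13) and $W(h)\ge0$. If $S(s,p)>0$, the definitions give

$$\begin{aligned}D^*(s,p)&=q\big(\bar\beta-\beta+D^*(s-1,p^+)\big)+(1-q)D^*(s-1,p^-),\\ w^*(s,p)&=w^*(s-1,p^-)+(p-p^-)D^*(s-1,p^-).\end{aligned} \tag{EC.2}$$

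Compare these with (11) and (12), using $G\ge0$, $\pi\ge0$ and the induction hypothesis.

An idle history has $V(h)\le S(s-1,p)$. By Lemma 1, an efficient contract is therefore active whenever $S(s,p)>0$. □

### EC.2.3. Proof of Lemma 4

We use the Choquet–Deny theorem in the following form. If $\mu$ is a probability measure on $\mathbb R$, and $g$ is bounded and continuous with $g(x)=\int g(x+z)\,\mu(dz)$ for all $x$, then every point in the support of $\mu$ is a period of $g$.

*Step 1: compactness.* By (8), $\Lambda(s,\cdot)$ is concave, with supergradient $\sigma\Phi(s,\ell)$ at $\ell$. Lemma 2(c) with $\gamma=1$ gives

$$0\le\sigma\ell\,\Phi(s,\ell)\le B. \tag{EC.3}$$

Hence the functions $f_s(x):=\Lambda(s,e^x)-\Lambda(s,1)$ are $B$-Lipschitz and vanish at zero. Every subsequence has a further subsequence that converges locally uniformly.

*Step 2: one extra period has a vanishing effect.* Fix $\ell$. Truncating a stopping rule shows that $\Lambda(s,\ell)\le\Lambda(s+1,\ell)$. In the other direction, take $\tau=\tau^*$ for horizon $s$ and extend it by one period on $\{\tau=s\}$. By (EC.1) and Lemma 2(b),

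$$\begin{aligned}\Lambda(s+1,\ell)-\Lambda(s,\ell)&\le\underline{\mathbb E}\big[\sigma\ell_\tau\mathbb 1\{\tau<s\}\big]+\delta\,\underline{\mathbb P}(\tau=s)\\&\le 2B/s+(B+\delta)\,\underline{\mathbb P}(\tau>s/2).\end{aligned}$$

Lemma 2(a) gives $\underline{\mathbb E}[\tau]=O(\ln s)$, so the right-hand side tends to zero.

*Step 3: identification of the limit.* By (EC.1), $\Lambda(s,\ell)=\min_\tau\underline{\mathbb E}[\sigma\ell_\tau(s-\tau)+\delta\tau]$. For fixed $\ell$ and large $s$, Lemma 2(b) shows that $\tau^*$ does not stop immediately. Thus

$$\Lambda(s+1,\ell)=\delta+\underline\lambda\Lambda(s,\ell e^u)+(1-\underline\lambda)\Lambda(s,\ell e^{-d}).$$

By Step 2, every subsequential limit $f$ of $f_s$ satisfies

$$f(x)=\delta+\underline\lambda f(x+u)+(1-\underline\lambda)f(x-d). \tag{EC.4}$$

For fixed $y$, the function $x\mapsto f(x+y)-f(x)$ is bounded and continuous, and satisfies (EC.4) without the term $\delta$. It therefore has periods $u$ and $d$. Since $u/d$ is irrational, it is constant. So $f$ is additive and continuous, hence linear. Because $\underline\lambda u-(1-\underline\lambda)d=-I$, equation (EC.4) forces $f(x)=\delta x/I$. The whole sequence $f_s$ therefore converges locally uniformly to this function.

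*Step 4: derivatives.* The supergradient inequality reads

$$f_s(x+z)-f_s(x)\le\sigma e^x\Phi(s,e^x)\,(e^z-1)\qquad\text{for all }z\in\mathbb R.$$

Let $s\to\infty$, and then let $z\to0$ from each side. This gives the claim, uniformly for $x$ in compact sets. □

### EC.2.4. Proof of Proposition 3

Write $\tau=\tau^*$, $X_t=\ln\ell_t$, $q_t=q(p_t)$ and $m=\mathbb E^{\mathbb Q}[\tau]$. All estimates below are uniform for $X_0$ in a compact set.

*Step 1: mean reversion.* Before $\tau$, the increments of $X_t$ are bounded and have $\mathbb Q$-mean $(u+d)(q_t-\lambda^*)$. We have $q\to\underline\lambda<\lambda^*$ as $X\to+\infty$, and $q\to\overline\lambda>\lambda^*$ as $X\to-\infty$. So there are constants $a_1,a_2>0$ such that the conditional mean of $X_{t+1}^2-X_t^2$ is at most $a_1-a_2|X_t|$. Summing up to $\tau$ gives

$$\mathbb E^{\mathbb Q}[X_\tau^2]+a_2\,\mathbb E^{\mathbb Q}\sum_{t<\tau}|X_t|\le X_0^2+a_1s. \tag{EC.5}$$

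Since $X_\tau-X_0=(u+d)(N_\tau-\lambda^*\tau)$, it follows that

$$\mathbb E^{\mathbb Q}\sum_{t<\tau}q_t=\mathbb E^{\mathbb Q}[N_\tau]=\lambda^*m+O(\sqrt s). \tag{EC.6}$$

*Step 2: the drift of $\Phi$.* Let $Y_t:=\Phi(s-t,\ell_t)$, so that $Y_0=O(1)$ and $Y_\tau=s-\tau$. Up to $\tau$, this process is a $\overline{\mathbb P}$-martingale. Its drift under $\mathbb Q$ is therefore

$$\mu_t=(\overline\lambda-q_t)\big[\Phi(s-t-1,\ell_te^{-d})-\Phi(s-t-1,\ell_te^u)\big].$$

Direct calculation gives

$$\overline\lambda-q(p)=\frac{\overline\lambda\,p\Delta}{\lambda(p)},\qquad q(p)-\underline\lambda=\frac{\underline\lambda(1-p)\Delta}{\lambda(p)},\qquad e^d-e^{-u}=\frac{e^d-1}{\overline\lambda}. \tag{EC.7}$$

By (EC.3) and the first identity, $|\mu_t|$ is bounded by a constant. Replacing $\Phi(\cdot,\ell)$ by its limit $\delta/(\sigma I\ell)$ turns $\mu_t$ into

$$\tilde\mu_t:=a\,\frac{q_t-\underline\lambda}{\lambda^*-\underline\lambda},\qquad\text{where } a:=\frac{(e^d-1)(\bar\beta-R)}{(u+d)\sigma}.$$

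Fix $r,\epsilon>0$. By Lemma 4, there is $s_0$ such that $|\mu_t-\tilde\mu_t|\le\epsilon$ whenever $|X_t|\le r$ and $s-t\ge s_0$. By (EC.5), the expected number of times $t<\tau$ with $|X_t|>r$ is $O(s/r)$. Hence

$$\mathbb E^{\mathbb Q}\sum_{t<\tau}|\mu_t-\tilde\mu_t|\le\epsilon s+O(s_0)+O(s/r).$$

As $r$ and $\epsilon$ are arbitrary, the left-hand side is $o(s)$.

*Step 3: conclusion.* Summing the drifts and using (EC.6), we obtain

$$s-m=Y_0+\mathbb E^{\mathbb Q}\sum_{t<\tau}\mu_t=am+o(s).$$

Thus $m=s/(1+a)+o(s)$. By (14) and (EC.6),

$$\frac{D^*(s,p)}{s}\to\frac{(\bar\beta-\beta)\lambda^*}{1+a}=\theta\sigma.\qquad\square$$

### EC.2.5. Proof of Theorem 1

The inequality follows from (4) and Propositions 1 and 2. In (15) with $(s,p)=(T,P_0)$, the weights do not depend on $T$ and sum to $P_0$. Each ratio $D^*(T-i,p^{(i)})/T$ lies in $[0,\bar\beta]$ and tends to $\theta\sigma$ by Proposition 3. Dominated convergence gives $w^*(T,P_0)/T\to\theta P_0\sigma$. Finally, $\Lambda(T,\ell_0)=O(\ln T)$ by Lemma 2(a). □

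## EC.3. Proofs of statements in Section 4

### EC.3.1. Proof of Proposition 4

For accounting purposes, omit $F$ and credit each commission when its arrival occurs. Then $w(t,n)$ is the continuation utility from working until termination. For $(t,n)\in\mathcal A$ and $p=P_t(n)$, the utility from shirking once is

$$\hat w(t,n):=p\overline W(t+1,n)+(1-p)\underline W(t+1,n).$$

We show by backward induction on $t$ that $\hat w=w$ on $\mathcal A$.

If $(t+1,n)\notin\mathcal A$, then $\hat w(t,n)=0$. In this case $t=t_{n+1}-1$, so (17) and (18) give $w(t,n)=0$ as well.

If $(t+1,n)\in\mathcal A$, then $(t+1,n+1)\in\mathcal A$ too. Conditioning on the outcome of the next working period gives

$$\hat w(t,n)=\lambda(p)\big(c_{n+1}+\hat w(t+1,n+1)\big)+(1-\lambda(p))\,\hat w(t+1,n)-b.$$

This is recursion (17), which completes the induction.

Thus $G=0$ on $\mathcal A$, and (11) and (12) reduce to (EC.2). It follows that $w(t,n)=w^*(T-t,P_t(n))\ge0$.

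Now consider any effort strategy that does not work after termination. Suppose its $i$-th working period starts in state $(t,n)\in\mathcal A$. Then $n\le i-1\le t$, so $(i-1,n)\in\mathcal A$. The agent can therefore make the same attempts consecutively, without being dismissed earlier in the sequence, and then quit. This leaves his effort cost and number of arrivals unchanged, and hence also his utility. It thus suffices to consider strategies that work without interruption and then quit. Quitting in state $(t,n)$ forgoes $w(t,n)\ge0$, so the recommendation is a best response.

The payment is nonnegative by the choice of $F$. The contract is efficient, so it is renegotiation-proof by Proposition 1. □

### EC.3.2. Proof of Theorem 2

Part (a) follows from (4) and Proposition 4.

*Part (b).* Fix $k$, and let $s=T-t_k$ and $p=P_{t_k}(k-1)$. If $s\le1$, then $w(t_k,k)=0$ by (15), so $c_k>0$. Suppose $s\ge2$. Since $S(s,p)=0$, equation (9) gives

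$$R\lambda(p)\le b\qquad\text{and}\qquad S':=S(s-1,p^+)\le b/\lambda(p)-R\le\bar\beta-R.$$

The first inequality says that the odds of $p$ are at most $\delta/\sigma$. The odds in state $(t_k-1,k-1)$ are therefore at most $e^d\delta/\sigma$. So the first term of (18) is at least the right-hand side of (19).

Next, apply Proposition 2 to $\Gamma_1$ in problem $(s-1,p^+)$. This gives

$$w^*(s-1,p^+)\le S',\qquad p^+D^*(s-1,p^+)\le p^+\big(\sigma\overline{\mathbb E}[\tau^*]+\delta\underline{\mathbb E}[\tau^*]\big)=S'+\delta\underline{\mathbb E}[\tau^*].$$

In that problem, $\tau^*$ stops no later than when the belief first falls to $p$ or below. Hence $\underline{\mathbb E}[\tau^*]\le\underline{\mathbb E}[\rho_u]\le1/(\lambda^*-\underline\lambda)$.

A failure in state $(t_k,k)$ leads to belief $p^+$, so the belief in that state is at most $e^dp^+$. By (15),

$$w(t_k,k)\le S'+(e^d-1)\Big(S'+\frac{\delta}{\lambda^*-\underline\lambda}\Big).$$

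Since $\delta=\underline\lambda(\bar\beta-R)$, this is at most the left-hand side of (19). Thus $c_k\ge0$ for all $k$, and $F=0$.

*Part (c).* For $(t,n)\in\mathcal A$ with belief $p$, combine (17), (EC.2) and the identity $(1-\lambda(p))(p-p^-)=\lambda(p)(p^+-p)$. This gives

$$c_{n+1}+w(t+1,n+1)-w(t,n)=b/\lambda(p)+(p^+-p)D^*(T-t-1,p^-).$$

Sum along the all-arrival path, writing $r_i:=P_i(i)$:

$$\Pi_k=\sum_{i<k}\frac{b}{\lambda(r_i)}+\Big[w^*(T,P_0)+\sum_{i<k}(r_{i+1}-r_i)D^*(T-i-1,r_i^-)\Big]-w^*(T-k,r_k).$$

Because $1-r_i$ decays geometrically, the first sum is $\beta k+O(1)$. By Proposition 3 and dominated convergence,

$$\sum_{i\ge0}(r_{i+1}-r_i)\,\big|D^*(T-i-1,r_i^-)/T-\theta\sigma\big|\to0.$$

Together with $w^*(T,P_0)=\theta P_0\sigma T+o(T)$, this shows that the bracket equals $r_k\theta\sigma T+o(T)$, uniformly in $k$.

Expand the last term using (15), and fix a small $\epsilon>0$. Indices with $r_k^{(i)}\notin[\epsilon,1-\epsilon]$ have total weight at most $(1+e^d)\epsilon$, and each value of $D^*$ is at most $\bar\beta T$. For the other indices, $|ku-id|$ is bounded in terms of $\epsilon$ and $P_0$. So is $|k+i-k/\lambda^*|$. For these indices, Proposition 3 gives

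$$D^*(T-k-i,r_k^{(i)})=\theta\sigma\max\{T-k/\lambda^*,0\}+o(T),$$

uniformly in $k$ and $i$. Letting $\epsilon\to0$, we obtain $w^*(T-k,r_k)=r_k\theta\sigma\max\{T-k/\lambda^*,0\}+o(T)$, uniformly in $k$. Therefore

$$\Pi_k=\beta k+r_k\theta\sigma\min\{k/\lambda^*,T\}+o(T).$$

Since $k(1-r_k)$ is bounded, (20) follows. Its main terms are nonnegative, so $F=o(T)$. Part (a) and Theorem 1 complete the proof. □

## EC.4. Proofs of statements in Section 5

### EC.4.1. Proof of Lemma 5

Let $\mathcal E:=\{\ell_T\ge T^4\}$ be the event that the final belief is very high. Given a reachable history $h$ of length $t$ with problem $(s,p)$, let $M$ be the number of working periods that follow it. Call $h$ *promising* if $t<T'$ and $p\sigma T\ge8(3B+K)$.

*Step 1: if $h$ is promising, then $\overline{\mathbb P}(\mathcal E\mid h)\ge1/4$.* We have $s>T/2$. By (7) and Lemma 2(c) with $\gamma=1/4$,

$$p\sigma\overline{\mathbb E}[M\mid h]\ge V(h)\ge\tfrac34p\sigma s-3B-K\ge\tfrac12p\sigma s.$$

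As $M\le s$, we get $\overline{\mathbb P}(M\ge T/8\mid h)\ge\overline{\mathbb P}(M\ge s/4\mid h)\ge1/3$.

For the capable type, the log-odds have positive drift per working period, and the odds at $h$ are at least $24B/(\sigma T)$. By the strong law of large numbers, with probability tending to one, the odds after $j$ working periods exceed $T^4$ for all $j\ge T/8$. This convergence is uniform in $h$ and $K$, which proves the claim for large $T$.

*Step 2: at every reachable $h$,*

$$p\sigma\,\overline{\mathbb E}\big[(s-M)\mathbb 1_{\mathcal E}\mid h\big]\le K+1. \tag{EC.8}$$

Compress the continuation contract. The event $\mathcal E$ is determined by its first $M$ outcomes. On $\mathcal E$, also pay $\beta$ per arrival during the last $s-M$ periods. Let $\xi$ be the resulting total payment, and let $W'(\nu)$ and $U'(\nu)$ be the utilities under $\xi$ and an effort process $\nu$.

Neither type profits from the rate $\beta$, so $W'(\nu)\le W(h)$ for every $\nu$. Let $\nu'$ work through period $M$, and through period $s$ on $\mathcal E$. Under $\nu'$, the probability that $\mathcal E$ occurs and the agent is incapable is at most $T^{-4}$. With $\eta:=bT^{-3}$, we obtain

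$$W'(\nu')\ge W(h)-\eta,\qquad v:=U'(\nu')\ge U(h)+p\sigma\,\overline{\mathbb E}\big[(s-M)\mathbb 1_{\mathcal E}\mid h\big].$$

The process $\nu'$ is only approximately optimal for the agent. To repair this, let $\epsilon:=T^{-2}$ and pay $(1-\epsilon)\xi+\epsilon RN_s$, where $N_s$ counts arrivals under the new contract. The utilities become $W'+\epsilon U'$ and $(1-\epsilon)U'$. A best response $\nu''$ satisfies

$$W'(\nu'')+\epsilon U'(\nu'')\ge W(h)-\eta+\epsilon v.$$

Since $W'(\nu'')\le W(h)$, this implies $U'(\nu'')\ge v-\eta/\epsilon$.

Add the lump sum $\eta+\epsilon\max\{-v,0\}$. The agent now receives at least $W(h)$. Since $v\le RT$, the principal receives at least

$$v-\epsilon\max\{v,0\}-\eta/\epsilon-\eta\ge v-(R+2b)/T.$$

For $T\ge R+2b$, Definition 1 therefore requires $v-1\le U(h)+K$. This proves (EC.8).

*Step 3: counting idle periods.* Let $\rho\in[t,T']$ be the first time at which the history is not promising. Each idle period among $t+1,\dots,\rho$ starts at a promising history. By Steps 1 and 2, the expected number of these periods for the capable type is at most

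$$4\,\overline{\mathbb E}\big[(s-M)\mathbb 1_{\mathcal E}\mid h\big]\le\frac{4(K+1)}{p\sigma}.$$

The remaining idle periods contribute at most $T\,\overline{\mathbb P}(\rho<T'\mid h)$ to $\Psi(h)$. By Bayes' rule,

$$p\,\overline{\mathbb P}(\rho<T'\mid h)=\mathbb E\big[p_\rho\mathbb 1\{\rho<T'\}\mid h\big]\le\frac{8(3B+K)}{\sigma T}.$$

Hence $p\Psi(h)\le[4(K+1)+8(3B+K)]/\sigma$. □

### EC.4.2. Proof of Theorem 3

*Lower bound.* Fix a $K$-renegotiation-proof contract, and let $h_t$ be the history through period $t$. For $t\le T'$, let $Y_t$ be the number of idle periods so far plus $\Psi(h_t)$. This is a $\overline{\mathbb P}$-martingale. Its $\mathbb Q$-drift is zero at idle histories. At an active history, (EC.7), Lemma 5 and $p^-\ge e^{-d}p$ bound the drift by

$$(\overline\lambda-q)\big(\Psi(h0)-\Psi(h1)\big)\le\frac{\overline\lambda\,p\Delta}{\underline\lambda}\cdot\frac{C_1(1+K)}{p^-}\le C_2(1+K)$$

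for a constant $C_2$. Let $m$ be the $\mathbb Q$-expected number of working periods through $T'$. Summing the drifts gives

$$T'-m\le C_1(1+K)/P_0+C_2(1+K)m,$$

and therefore

$$m\ge\frac{T'}{(1+C_2)(1+K)}-\frac{C_1}{P_0}.$$

By (13), $D(\emptyset)\ge(\bar\beta-\beta)\underline\lambda\,m$. Limited liability gives $\underline W(\emptyset)\ge-b\,\underline{\mathbb E}[M]$. Together with (4), this yields

$$P_0D(\emptyset)=W(\emptyset)-\underline W(\emptyset)\le W(\Gamma)+b\,\underline{\mathbb E}[M]\le\Big(1+\frac{b}{(1-P_0)\delta}\Big)\mathrm{Reg}(\Gamma;T).$$

Thus $\mathrm{Reg}(\Gamma;T)\ge c'T/(1+K)-C'$ for constants $c',C'>0$. Theorem 1 of WLS states that every contract has regret $\Omega(\ln T)$, with a constant independent of the contract. Averaging the two bounds proves the lower bound for large $T$.

*Upper bound.* If $K\le2B$, the efficient contract $\Gamma_1$ has regret $P_0\sigma T=O(T/(1+K))$. Otherwise consider the contract of Section 5.2.

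We first check the recommendation. In the first $n$ periods, work has nonnegative expected return for both types. It also supplies information that the agent is free to ignore, and it does not affect later rates. Working in these periods and then following $\tau_\gamma$ is therefore a best response.

We next verify (6). By Lemma 2(b), the state in which the agent stops has $S(s,p)\le\sigma\ell s\le B/\gamma=K'/2$. The same bound holds in all later states. From period $n$ until he stops, the inequality $\tau_\gamma\le\tau^*$ implies that $S-V$ equals the expected value of $S$ in the stopping state. So $S-V\le K'/2$ at every reachable history of length at least $n$. Since $A\ge-\delta$, we have $S\le A+\delta$, so each initial period adds at most $\delta$ to this gap. For large $T$ we have $\delta n\le K'/2$, and (6) follows.

It remains to bound the regret. If $K'\le\sqrt T$, Lemma 2(c) gives

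$$\mathrm{Reg}(\Gamma;T)\le\gamma\sigma T+B/\gamma=O(T/K'+K')=O(T/K').$$

If $K'>\sqrt T$, apply Lemma 2(c) after period $n$:

$$\sigma\overline{\mathbb E}[T-M]\le\sigma T\,\overline{\mathbb P}(\ell_n<T)+\frac{B}{\gamma T}\le\sigma+1.$$

The principal earns at least $P_0(1-\gamma)\sigma\overline{\mathbb E}[M-n]-\bar\beta n$. Hence

$$\mathrm{Reg}(\Gamma;T)\le(\bar\beta+\sigma)n+\gamma\sigma T+\sigma+1=O(\ln T+T/K').$$

Finally, $T/K'=O(1+T/(1+K))$ because $K>2B$. □
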